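\documentclass{lmcs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\setZ}{\mathbb{Z}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\AF}{\mathsf{AF}}
\newcommand{\TP}{\mathsf{TP}}
\newcommand{\In}{\mathbf{In}}
\newcommand{\Out}{\mathbf{Out}}
\newcommand{\Traces}{\mathit{Traces}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\conn}{\mathrm{conn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defProblem}[3]{\par\smallskip\noindent\fbox{\begin{minipage}{.96\columnwidth}\textbf{#1:}\\\textsc{Input}: #2\\\textsc{Problem}: #3\end{minipage}}\par\smallskip}

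\begin{document}

\title[Two-Sided Dense Synthesis for Parametric Timed Automata]{Two-Sided Dense Synthesis and Robustness for Parametric Timed Automata: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The correct valuations of a parametric timed automaton cannot be computed in general, but over a bounded domain they can be approximated from inside.
We ask when they can be approximated from both sides, leaving an arbitrarily small volume unclassified, and when one can decide that a rational valuation is robust, meaning that all nearby valuations are correct.
We classify every finite set of constraint slopes, where the slope of a parametric constraint is the direction in parameter space that relaxes it.

If the convex hull of the slopes avoids the origin, then two-sided synthesis is computable for reachability, unavoidability and trace preservation, with any number of clocks.
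Robustness is then PSPACE-complete for safety and reachability, and decidable for trace preservation.
This case strictly includes L/U automata.
For every other set of slopes, five clocks make two-sided synthesis uncomputable for reachability and unavoidability, and make robust safety undecidable.

The main tool is a cutoff for timed automata in which an arbitrary subset of the constraints is enlarged while the others stay exact.
We obtain it by viewing runs as flows on a circle.
It also shows that reachability-universality is PSPACE-complete for bounded L/U automata with open or closed bounds.
\end{abstract}

\maketitle

\section{Introduction}

Timed automata (TAs)~\cite{AD94} describe real-time systems whose timing constants are known exactly.
Parametric timed automata (PTAs)~\cite{AHV93} replace some of these constants by parameters, and synthesis asks for the valuations under which a property holds.
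Even the emptiness of this set is undecidable, so terminating algorithms have to approximate it.

Andr\'e, Lime and Roux~\cite{ALR26} approximate it from inside.
Over a bounded domain, their algorithms for reachability, unavoidability and trace preservation return dense sets of correct valuations that contain every correct integer valuation.
Two questions remain.
The first closes their paper: can one also approximate from outside, so that the unclassified valuations form an arbitrarily small set?
The second is their reason for wanting dense sets: is a given valuation \emph{robust}, that is, are all valuations near it correct?
An inner approximation may confirm this, but cannot refute it.
The goal of this work is to determine for which kinds of parametric constraints these questions have algorithmic answers.

\subsection{Related work}

Reachability-emptiness is undecidable for PTAs~\cite{AHV93}, already with one bounded rational parameter~\cite{Mil00}, or with two clocks and two integer parameters~\cite{TW26}; see~\cite{And19} for a survey.
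It is decidable for L/U-PTAs, where each parameter acts only as a lower bound or only as an upper bound~\cite{HRSV02}.
For L/U-PTAs, however, unavoidability-emptiness is undecidable~\cite{JLR15}, and so is the existence of a second valuation with the same untimed language~\cite{ALM20}.
Universality over bounded domains is raised in~\cite{ALR22}.
For L/U-PTAs with closed bounds it reduces to one extremal valuation; for open bounds we know of no earlier solution.

Robustness of TAs is well understood when \emph{all} constraints are enlarged by the same amount.
Safety is then decidable~\cite{Pur00,DDMR08}, and Bouyer, Markey and Sankur~\cite{BMS11} show that one computable enlargement suffices to decide $\omega$-regular properties.
Sankur~\cite{San11} treats preservation of the untimed language in that setting, and~\cite{SBM14} treats simulation under shrinking.
These results do not decide the robustness of a parameter valuation, since moving the parameters leaves the non-parametric constraints exact.
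Relaxations of selected constraints are explored by model checking in~\cite{BSGC22}.
We know of no earlier decision procedure for their infinitesimal version.

We borrow several ideas.
The gaps between fractional parts of clocks are the barycentric coordinates used by Puri~\cite{Pur00}.
Limitedness was applied to the sampling of TAs by Abdulla, Kr\v{c}\'al and Yi~\cite{AKY10}.
Our reduction leads to the sequential flow problem, shown decidable by Colcombet, Fijalkow and Ohlmann~\cite{CFO21}.
Gimbert, Mascle and Totzke~\cite{GMT25} bound finite sequential flows, also under regular constraints, by factorizations in the tradition of~\cite{Sim90}.
The three-valued matrices of Section~\ref{s:cutoff}, their iteration, and the idea of charging only the two ends of a repetition come from their work.
We give a full proof of the bound we need, which the cyclic order of gaps makes short.
Finally, Section~\ref{s:negative} stores counters as multiples of a parameter modulo~$1$, an idea of Miller~\cite{Mil00}.

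\subsection{Contribution}

The \emph{slope} of a constraint $x\le a\cdot p+d$ or $x\ge d-a\cdot p$ is the vector~$a$.
A set of slopes is \emph{pointed} if its convex hull avoids~$0$.

\begin{theorem}\label{t:main}
Let $S\subseteq\setZ^k\setminus\{0\}$ be finite and non-empty, and consider the PTAs whose parametric constraints have slopes in~$S$.
\begin{enumerate}
\item If $S$ is pointed, then for any number of clocks:
\begin{enumerate}
\item two-sided synthesis over a bounded domain is computable for reachability, unavoidability and trace preservation;
\item for reachability, its result can be made to classify a neighbourhood of every integer valuation of the domain that is not on the boundary of the solution set;
\item robustness of a rational valuation is PSPACE-complete for safety, reachability and absence of B\"uchi runs, and is decidable for trace preservation.
\end{enumerate}
\item If $S$ is not pointed, then already with five clocks, two-sided synthesis is uncomputable for reachability and for unavoidability, and robust safety is undecidable.
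\end{enumerate}
\end{theorem}

Items (1a) and (2) answer the closing question of~\cite{ALR26}, and (1b) is an outer counterpart of its integer-completeness.
In (1a), reachability and trace preservation follow from monotonicity alone.
Unavoidability is not monotone, and we show that it becomes so once finitely many hyperplanes are removed.

Items (1b) and (1c) rest on our main technical result (Theorem~\ref{t:cutoff}), which concerns arbitrary TAs.
Enlarge any chosen subset of the constraints by~$\eps$.
There is an explicit $\eps_0>0$, of polynomial bit size, such that a location reachable for~$\eps_0$ is reachable for every $\eps>0$.
The same holds for B\"uchi conditions.
Strict constraints, unbounded clocks and arbitrary cycles are allowed.

\subsection{Outline}

Section~\ref{s:prelim} gives the definitions.
Section~\ref{s:flows} turns runs into flows, and Section~\ref{s:cutoff} proves the cutoff.
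For pointed slopes, Section~\ref{s:robust} decides robustness and Section~\ref{s:synthesis} solves two-sided synthesis.
Section~\ref{s:negative} treats all other slopes, and Section~\ref{s:conclusion} concludes.

\section{Preliminaries}\label{s:prelim}

\subsection{Clocks, parameters and slopes}

We consider $H\ge1$ clocks and a vector $p$ of $k$ parameters.
An \emph{atomic constraint} is an upper bound $x\prec a\cdot p+d$ or a lower bound $x\succ d-a\cdot p$.
Here $x$ is a clock, ${\prec}\in\{<,\le\}$, ${\succ}\in\{>,\ge\}$, $a\in\setZ^k$ and $d\in\setZ$.
The vector $a$ is the \emph{slope}, and the constraint is \emph{parametric} if $a\ne0$.
In both forms, increasing $a\cdot p$ relaxes the constraint.

Let $S\subseteq\setZ^k\setminus\{0\}$ be finite and non-empty, and put $\kappa=\max_{a\in S}\|a\|_1$.
By Gordan's theorem, exactly one of the following holds:
\begin{itemize}
\item $S$ is pointed, and some $u\in\setZ^k$ satisfies $a\cdot u\ge1$ for all $a\in S$;
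\item there are $b_1,\dots,b_r\in S$, with $r\ge2$ and repetitions allowed, whose sum is~$0$.
\end{itemize}
Whenever $S$ is pointed, $u$ denotes such a vector.

\subsection{Parametric timed automata}

\begin{definition}
A \emph{PTA} $\A$ has finitely many locations, one of them initial, and finitely many edges.
Each location has an invariant.
Each edge has a source, a target, an action, a guard, and a set of clocks to reset.
Guards and invariants are conjunctions of atomic constraints.
The PTA is \emph{over $S$} if all its parametric constraints have slopes in~$S$.
\end{definition}

\begin{example}
In an L/U-PTA, each coordinate is non-negative in all slopes or non-positive in all slopes.
The vector of these signs can serve as~$u$, so the slopes are pointed.
A period $p_1$ with jitter $p_2$ gives the guard $p_1-p_2\le x\le p_1+p_2$.
This guard is not L/U, but its slopes $(-1,1)$ and $(1,1)$ are pointed.
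The slopes of $x=p_1$ are not pointed.
\end{example}

A valuation $v\in\setR^k$ turns $\A$ into a TA $v(\A)$.
A \emph{run} starts in the initial location with all clocks at~$0$, and respects invariants throughout.
It is a finite or infinite sequence of steps, each made of a delay and an edge.
As in~\cite{ALR26}, time need not diverge.
A run is \emph{maximal} if it is infinite or ends in a \emph{deadlock}, that is, a state from which no step is possible.
The \emph{trace} of a finite run is its sequence of locations and actions.

We write $\B\sqsubseteq\B'$ if the TA $\B'$ is obtained from $\B$ by relaxing constraints.
Every run of $\B$ is then a run of~$\B'$.

We use the standard consequences of the region graph of a TA with rational constants~\cite{AD94}.
Reachability and the existence of a B\"uchi run are PSPACE-complete, with constants in binary.
Reachability of a deadlock is decidable, and the set $\Traces(\B)$ is effectively regular.

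\subsection{Computation problems}

Let $G$ be a set of locations and $v_0$ a rational valuation.
The \emph{solution sets} for reachability, unavoidability and trace preservation are
\begin{align*}
\EF&=\{v\in\setR^k\mid\text{some run of $v(\A)$ visits $G$}\},\\
\AF&=\{v\in\setR^k\mid\text{every maximal run of $v(\A)$ visits $G$}\},\\
\TP&=\{v\in\setR^k\mid\Traces(v(\A))=\Traces(v_0(\A))\}.
\end{align*}
The solution set for \emph{safety} is the complement of~$\EF$.
That for \emph{absence of B\"uchi runs} consists of the valuations for which no run visits $G$ infinitely often.

\defProblem{Two-sided synthesis}
{A PTA, a property with solution set $W$, a bounded box $D$ with integer bounds, and a rational $\delta>0$}
{Compute finite unions of rational polyhedra $\In\subseteq W$ and $\Out\subseteq\setR^k\setminus W$ such that $D\setminus(\In\cup\Out)$ has volume at most~$\delta$.}

\defProblem{Robustness}
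{A PTA, a property with solution set $W$, and a rational valuation $v$}
{Does $W$ contain a neighbourhood of $v$ in $\setR^k$?}

Valuations are rational in~\cite{ALR26}.
Our algorithms are correct for all real valuations, and our impossibility proof needs only rational ones.
Theorem~\ref{t:main} therefore holds under either convention.

\section{Runs as flows}\label{s:flows}

In this section and the next, $\B$ is a TA whose constants are integers of absolute value at most~$M$.
Some occurrences of atomic constraints are declared \emph{soft}, and the others are \emph{hard}.
For a real $\eps$, we obtain $\B^\eps$ by adding $\eps$ to each soft upper bound and subtracting it from each soft lower bound.
Thus $\B^\eps\sqsubseteq\B^{\eps'}$ for $\eps\le\eps'$.

\begin{example}
The PTA in Figure~1 of~\cite{ALR26} has one parametric constraint, $y\le p$.
Each turn of its loop gains at most~$p$, and reaching the goal requires a total gain of~$1$.
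Take $p=0$ and declare this constraint soft.
The goal is unreachable in $\B$ but reachable in $\B^\eps$ for every $\eps>0$.
No single sequence of edges shows this, since about $1/\eps$ turns are needed.
\end{example}

\subsection{Gap automata}

We first rewrite $\B$ as a finite graph of instructions of three kinds: wait, test one atomic constraint, and reset one clock.
The graph begins by testing the initial invariant.
An edge of $\B$ becomes a wait, then tests for the source invariant and the guard, then the resets, then tests for the target invariant.
This is faithful because invariants are convex.
The number $q$ of nodes is polynomial in the size of~$\B$.

At any moment, place on the circle $\setR/\setZ$ the current time, called \emph{now}, and the time of the last reset of each clock.
The fractional part of $x$ is the length of the arc going forward from the point of $x$ to now.
The distinct points cut the circle into at most $n=H+1$ open arcs, called \emph{gaps}.
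We number points and gaps forward from now.

A \emph{region} records, for each clock $x$, the number of its point and $\min(\lfloor x\rfloor,M+1)$.
Note that large clocks keep their points.
A \emph{state} is a node together with a region, so there are at most
\[m=q\,\big((M+2)n\big)^H\]
states.
The initial state has a single gap.
The transitions are as follows.
\begin{itemize}
\item A wait of duration $t$ is described by $\min(\lfloor t\rfloor,M+1)$ and by the point or gap where the new now falls.
There is one transition for each such choice, which determines the next region.
At most one gap is split.
Then two adjacent gaps merge if the old now carried no clock.
\item A reset of $x$ moves $x$ to now.
Two adjacent gaps merge if its old point disappears.
\item A hard test is allowed if the region satisfies it, and changes no gap.
\end{itemize}
Soft tests change no gap either.
We specify them below in two ways, giving two finite automata $\Gap^+$ and~$\Gap^-$.

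Each transition \emph{links} an old gap to every new gap that it overlaps.
A finite or infinite path thus defines a layered network, in which some links of soft tests will be \emph{marked}.
A \emph{route} is a chain of links crossing all layers.
Every link lies on a route.
A \emph{flow} assigns non-negative reals to links and is conserved at the gaps of inner layers.
Its \emph{value} is the amount crossing each layer, and a \emph{unit flow} has value~$1$.
A flow is \emph{positive} if it is positive on every link.
Every path from the initial state has a positive unit flow, obtained by splitting gaps evenly.

An \emph{execution} of a path is a choice of real delays that produces its transitions.

\begin{lemma}\label{l:flow}
Consider a path from the initial state.
In each of its executions, the lengths of the overlaps form a positive unit flow.
Every positive unit flow arises in this way.
\end{lemma}
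\begin{proof}
The first claim holds because the gaps partition the circle up to finitely many points.

For the second, we build the execution step by step, keeping the length of each gap equal to the flow through it.
A gap that is not split has one outgoing link.
A split gap has two, because the new now differs from the points of the clocks and so separates two distinct new gaps.
The flows on these two links are positive and add up to the length of the gap.
We place the new now so that the two parts have these lengths.
Conservation gives the right length to each new gap.
\end{proof}

\subsection{Enlargement and capacity}

In $\Gap^+$, a soft test $x\prec c$ is allowed in two cases.
If $x\le c$, no link is marked.
If $c<x<c+1$, we mark the links of all gaps from the point of $x$ to now; their total length is $x-c$.
Likewise, a soft test $x\succ c$ is allowed without marks if $x\ge c$.
If $c-1<x<c$, it marks the links of all gaps from now to the point of~$x$, of total length $c-x$.

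A flow is \emph{admissible} if it is at most~$1$ on each marked link.
The \emph{capacity} of a path is the supremum of the values of its admissible flows.

\begin{lemma}\label{l:plus}
Let $0<\eps<1$.
Every finite or infinite run of $\B^\eps$ follows a path of $\Gap^+$ of capacity at least $1/\eps$.
Every path from the initial state of capacity greater than $n/\eps$ has an execution in~$\B^\eps$.
\end{lemma}
\begin{proof}
In a run of $\B^\eps$, each marked gap has length at most~$\eps$.
Dividing the flow of Lemma~\ref{l:flow} by $\eps$ gives the first claim.

In the second claim, there is a unit flow that is at most some $\eps'<\eps/n$ on all marked links.
Mix it with a positive unit flow, given a weight $\lambda>0$ such that $\eps'+\lambda<\eps/n$.
Lemma~\ref{l:flow} yields an execution in which each soft bound is exceeded by less than~$\eps$.
\end{proof}

\subsection{Shrinking and width}

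In $\Gap^-$, a soft test $x\prec c$ is allowed without marks if $x\le c-1$.
If $c-1<x<c$, there is one transition for each gap from now to the point of~$x$, and it marks the link of that gap alone.
Likewise, $x\succ c$ is allowed without marks if $x\ge c+1$.
If $c<x<c+1$, it marks one of the gaps from the point of $x$ to now.
There are no other soft transitions.

An \emph{antichain} is a set of marked links no two of which lie on a common route.
The \emph{width} of a finite path is the largest size of an antichain.

\begin{lemma}\label{l:minus}
Let $0<\eps<1$.
Every finite run of $\B^{-\eps}$ follows a path of $\Gap^-$ of width at most $n/\eps$.
If $\eps<1/(N+1)$, every finite path from the initial state of width at most $N$ has an execution in~$\B^{-\eps}$.
\end{lemma}
\begin{proof}
At each soft test that requires a mark, the eligible gaps have total length at least~$\eps$.
Mark one of length at least $\eps/n$.
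The unit flow of the run is a convex combination of routes, so it puts a total of at most~$1$ on any antichain.
This proves the first claim.

For the second, Dilworth's theorem covers the marked links by at most $N$ routes.
Average these routes together with one positive unit flow.
The result is a positive unit flow that is at least $1/(N+1)$ on each marked link, and Lemma~\ref{l:flow} concludes.
\end{proof}

\section{A cutoff for partial enlargement}\label{s:cutoff}

In this section, we show that a path of $\Gap^+$ with large enough capacity can be replaced by paths of arbitrarily large capacity.
Paths are finite and non-empty unless stated otherwise, and may start in any state.
We write $\conn(\pi)$ for the relation containing $(i,j)$ when a route of $\pi$ leads from gap $i$ to gap~$j$.
Relations are composed from left to right.

\subsection{Summaries}

A \emph{summary} consists of a source state, a target state, and a matrix $X$ indexed by their gaps, with entries in $0<1<\omega$.
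At most
\[\sigma=m\,3^{n^2}\]
summaries have a given source, and likewise a given target.
Summaries with matching states are multiplied by $(XY)(i,j)=\max_h\min(X(i,h),Y(h,j))$.
The relation $\supp(X)$ consists of the non-zero entries, so that $\supp(XY)=\supp(X)\supp(Y)$.

For an idempotent summary $E$, we set $E^\sharp(i,j)=\omega$ if there are gaps $a,b$ with
\[E(i,a)=\omega,\qquad E(a,b)\ge1,\qquad E(b,j)=\omega,\]
and $E^\sharp(i,j)=E(i,j)$ otherwise.
Since $E=E^3$, we have $\supp(E^\sharp)=\supp(E)$, and every $\omega$-entry of $E^\sharp$ comes from such gaps $a,b$.

We compare summaries with paths in two directions.

\begin{definition}
A path $\pi$ with the same source and target as $X$ \emph{$N$-realizes} $X$ if $\supp(X)\subseteq\conn(\pi)$ and, whenever $X(i,j)=\omega$, it has an admissible flow of value $N$ from $i$ to~$j$.
The summary is \emph{realizable} if it is $N$-realized by some path for every integer $N\ge1$.
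\end{definition}

\begin{definition}
A summary $X$ \emph{covers $\pi$ at cost $K$} if they have the same source and target, $\supp(X)=\conn(\pi)$, and there is a set $Z$ of at most $K$ marked links such that $X(i,j)=\omega$ whenever a route from $i$ to $j$ avoids~$Z$.
\end{definition}

The summary of a transition has $\omega$ for unmarked links, $1$ for marked links and $0$ elsewhere.
It is realizable, and it covers the transition at cost~$n$.

\begin{lemma}\label{l:realize}
Products of realizable summaries are realizable.
If $E$ is realizable and idempotent, then $E^\sharp$ is realizable.
\end{lemma}
\begin{proof}
For products, concatenate the paths and the flows.

Let $\pi$ be a path that $3N$-realizes~$E$.
We show that $\pi^{3N+2}$ $N$-realizes~$E^\sharp$.
The condition on supports follows from idempotence.
Let $E^\sharp(i,j)=\omega$, with witnesses $a,b$.
Since $E=E^{n+2}$, there is a chain of $\omega$-entries from $i$ to $a$ with $n+1$ inner gaps, two of which coincide.
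Hence some gap $a_0$ satisfies $E(i,a_0)=E(a_0,a_0)=E(a_0,a)=\omega$.
Similarly, some $b_0$ satisfies $E(b,b_0)=E(b_0,b_0)=E(b_0,j)=\omega$.
Then $E(a_0,b_0)\ge1$.

In the first copy of $\pi$, send $3N$ units from $i$ to~$a_0$.
In each of the next $3N$ copies, send one unit along a route from $a_0$ to~$b_0$, while the other units go from $a_0$ to $a_0$ or from $b_0$ to~$b_0$.
In the last copy, send everything from $b_0$ to~$j$.
Each copy carries a sum of at most three admissible flows.
Dividing by~$3$ gives an admissible flow of value~$N$.
\end{proof}

The second part of the next lemma lets us skip an arbitrarily long factor at no cost.

\begin{lemma}\label{l:cover}
Let $P$ cover $\alpha$ at cost $K$, and let $Q$ cover $\gamma$ at cost~$K'$, where $\gamma$ starts in the state $s$ in which $\alpha$ ends.
\begin{enumerate}
\item $PQ$ covers $\alpha\gamma$ at cost $K+K'$.
\item Let $\mu$ be a path from $s$ to $s$, and let $E$ be an idempotent summary with $PE=P$, $EQ=Q$ and $\supp(E)\conn(\mu)=\supp(E)$.
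Then $PE^\sharp Q$ covers $\alpha\mu\gamma$ at cost $K+K'$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases, let $Z$ be the union of the sets for $\alpha$ and~$\gamma$.
Part (1) is immediate.
For (2), the supports agree because
\[\conn(\alpha\mu\gamma)=\supp(P)\supp(E)\conn(\mu)\supp(Q)=\supp(PEQ)=\supp(PE^\sharp Q).\]
Consider a route from $i$ to $j$ that avoids~$Z$, and let it cross $\mu$ from $h$ to~$b$.
Then $P(i,h)=Q(b,j)=\omega$.
From $P=PEE$ we get $i',a$ with $P(i,i')=E(i',a)=E(a,h)=\omega$.
From $Q=EQ$ we get $j'$ with $E(b,j')=Q(j',j)=\omega$.
Moreover, $(a,b)\in\supp(E)\conn(\mu)=\supp(E)$.
Hence $E^\sharp(i',j')=\omega$, and $(PE^\sharp Q)(i,j)=\omega$.
\end{proof}

\subsection{Covering every path}

We now use the circle.
An \emph{interval} is a non-empty set of cyclically consecutive gaps of a state, so each state has at most $n^2$ intervals.
The new gaps that overlap a given interval again form an interval.
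Hence $\conn(\pi)$ maps intervals to intervals.
The \emph{rank} of $\pi$ is the number of intervals in the image of this map.
It lies between $1$ and~$n^2$, and the rank of a path is at most the rank of each of its factors.

\begin{proposition}\label{p:cover}
Every path is covered by a realizable summary at a cost smaller than $N_0=n(4\sigma^4)^{n^2}$.
\end{proposition}
\begin{proof}
Let $K_{n^2+1}=0$ and $K_r=3\sigma^4(K_{r+1}+n)$.
Then $K_r+n\le4\sigma^4(K_{r+1}+n)$, so $K_1<N_0$.
We prove by downward induction that cost $K_r$ suffices for all paths of rank at least~$r$.
There are none for $r=n^2+1$.
Let $\pi$ have rank exactly~$r$, and put $K=K_{r+1}+n$.

\emph{Blocks.}
Repeatedly remove from $\pi$ its shortest prefix of rank~$r$.
This cuts $\pi$ into \emph{blocks}, possibly followed by a tail of rank greater than~$r$.
A block without its last transition is empty or has rank greater than~$r$.
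By induction and Lemma~\ref{l:cover}(1), each block and the tail are covered by realizable summaries at cost~$K$.
Fix these summaries.
Every concatenation of consecutive blocks has rank exactly~$r$, since it contains a block and is a factor of~$\pi$.

\emph{Windows.}
Group the blocks into consecutive \emph{windows} of $\sigma^2+2$ blocks, leaving at most $\sigma^2+1$ blocks at the end.
At each of the $\sigma^2+1$ inner boundaries of a window, consider the product of its summaries to the left and the product of its summaries to the right.
Two boundaries give the same pair.
So the window factors as $\alpha\beta\gamma$, with corresponding products $P,Y,Q$ satisfying
\[PY=P\qquad\text{and}\qquad YQ=Q.\]
Let $R$ be the relation $\conn$ of the prefix of $\pi$ that ends with~$\alpha$.
The \emph{type} of the window is $(Y,R)$.
The source and target of $Y$ coincide with the last state of that prefix, so there are at most $\sigma^2$ types.

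\emph{Two windows of the same type.}
Let $\alpha\beta\gamma$ and a later window $\alpha'\beta'\gamma'$ both have type $(Y,R)$, with products $P,Y,Q$ and $P',Y,Q'$.
Write the factor of $\pi$ from the first window through the second as $\alpha\,\mu\,\beta'\gamma'$.
Let $I$ be the set of images of intervals under~$R$, so that $|I|=r$.

Since $PY=P$, we have $R\,\conn(\beta)=R$.
Thus $\conn(\beta)$ fixes every member of~$I$.
As $\beta$ has rank~$r$, its images are exactly the members of~$I$.
Since the two types agree, $R\,\conn(\mu)=R$, so $\conn(\mu)$ also fixes every member of~$I$.
Consequently $\conn(\beta)\conn(\mu)$ and $\conn(\beta)$ agree on all intervals, and in particular on single gaps.
In other words,
\[\supp(Y)\conn(\mu)=\supp(Y).\]
Let $E$ be an idempotent power of~$Y$.
Then $\supp(E)\conn(\mu)=\supp(E)$, $PE=P$ and $EQ'=Q'$.
Also, $Q'=YQ'$ covers $\beta'\gamma'$.
By Lemmas~\ref{l:realize} and~\ref{l:cover}(2), the realizable summary $PE^\sharp Q'$ covers the whole factor at cost $2(\sigma^2+2)K$.

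\emph{Counting.}
Form one group from the first window through the last window of the same type, and repeat on the remaining windows.
This gives at most $\sigma^2$ groups.
Each is covered at cost $2(\sigma^2+2)K$, including those made of a single window.
The leftover blocks and the tail cost at most $(\sigma^2+2)K$.
The total is at most $(2\sigma^2+1)(\sigma^2+2)K\le3\sigma^4K=K_r$, because $\sigma\ge3$.
\end{proof}

\subsection{The cutoff}

\begin{theorem}\label{t:cutoff}
Let $\B$ be a TA with any set of soft constraints, let $G$ be a set of locations, and let $\eps_0=1/((n+1)N_0)$.
\begin{enumerate}
\item If $\B^{\eps_0}$ reaches $G$, then so does $\B^\eps$ for every $\eps>0$.
\item If $\B^{\eps_0}$ has a run visiting $G$ infinitely often, then so does $\B^\eps$ for every $\eps>0$.
\item If $\B^{-\eps}$ reaches $G$ for some $\eps>0$, then so does $\B^{-\eps_0}$.
\end{enumerate}
The bit size of $\eps_0$ is polynomial in the size of $\B$, with constants in binary.
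\end{theorem}
\begin{proof}
By monotonicity we may assume $\eps<1$.
Suppose that $X$ covers $\pi$ at a cost smaller than the capacity of~$\pi$.
Then some route avoids the set~$Z$, so $X$ has an $\omega$-entry.

(1) By Lemma~\ref{l:plus}, some path from the initial state to $G$ has capacity at least $(n+1)N_0$.
The case of an empty path is trivial.
Otherwise, Proposition~\ref{p:cover} gives a realizable summary of this path, which has an $\omega$-entry.
So there are paths with the same endpoints and arbitrarily large capacity, and Lemma~\ref{l:plus} concludes.

(2) By Lemma~\ref{l:plus}, some infinite path of capacity at least $(n+1)N_0$ visits infinitely often a state $s$ whose node is a location of~$G$.
Colour each pair of visits to $s$ by a summary that Proposition~\ref{p:cover} provides for the factor between them.
By Ramsey's theorem, the path has a prefix $\alpha\beta_1\cdots\beta_n$ in which all $\beta_i$ lead from $s$ to $s$ and have the same colour~$Y$.
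Let $X$ be a summary provided for~$\alpha$.
Then $XY^n$ covers this prefix at a cost smaller than $(n+1)N_0$, so it has an $\omega$-entry.

Thus $X(i,j_0)=Y(j_0,j_1)=\dots=Y(j_{n-1},j_n)=\omega$ for some gaps.
Two of $j_0,\dots,j_n$ coincide, so there is an infinite chain of $\omega$-entries of $Y$ starting at~$j_0$.
If $\alpha_N$ and $\beta_N$ are paths that $N$-realize $X$ and~$Y$, then $\alpha_N\beta_N\beta_N\cdots$ has capacity at least~$N$.
Lemma~\ref{l:plus} concludes again.

(3) By Lemma~\ref{l:minus}, $\Gap^-$ has a path to~$G$, hence one with fewer than $m$ transitions.
Its width is at most $m-1$, and $\eps_0<1/m$.
Lemma~\ref{l:minus} concludes.

Finally, $\log(1/\eps_0)=O(n^2\log m+n^4)$, and $\log m$ is polynomial.
\end{proof}

For a TA with rational constants, we multiply them by a common denominator and divide the resulting cutoff by the same number.
Its bit size remains polynomial.

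\section{Robustness for pointed slopes}\label{s:robust}

In this section and the next, $\A$ is a PTA over a pointed set~$S$.
In $v(\A)$ we declare soft exactly the parametric constraints.

\begin{lemma}\label{l:compare}
Let $\B=v(\A)$ and $\eps>0$.
If $\|v'-v\|_\infty\le\eps/\kappa$, then
\[(v-\eps u)(\A)\ \sqsubseteq\ \B^{-\eps}\ \sqsubseteq\ v'(\A)\ \sqsubseteq\ \B^{\eps}\ \sqsubseteq\ (v+\eps u)(\A).\]
\end{lemma}
\begin{proof}
For each $a\in S$ we have $|a\cdot(v'-v)|\le\eps\le a\cdot(\eps u)$.
\end{proof}

\subsection{Safety, reachability and B\"uchi conditions}

\begin{theorem}\label{t:robust}
For PTAs over a pointed set, robustness is PSPACE-complete for safety, for reachability, and for absence of B\"uchi runs.
\end{theorem}
\begin{proof}
Let $\B=v(\A)$, with cutoff~$\eps_0$.
By Lemma~\ref{l:compare}, all valuations near $v$ are safe if and only if $\B^\eps$ is safe for some $\eps>0$.
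By Theorem~\ref{t:cutoff}, this holds if and only if $\B^{\eps_0}$ is safe.
The same argument applies to B\"uchi runs.
Similarly, all valuations near $v$ reach $G$ if and only if $\B^{-\eps_0}$ does.
Each test concerns one TA of polynomial size.
Hardness holds already without parametric constraints.
\end{proof}

The freedom to choose the soft constraints also settles universality for open bounds.

\begin{corollary}
Given an L/U-PTA and a product of non-empty bounded intervals with rational endpoints, each open or closed, it is PSPACE-complete to decide whether $G$ is reachable for all valuations in this product.
\end{corollary}
\begin{proof}
Let $u\in\{-1,1\}^k$ be the vector of signs.
Let $v$ be the corner of the closure of the product that minimizes $u\cdot v$.
Obtain $u'$ from $u$ by zeroing each coordinate in which $v$ belongs to its interval.
For small $t>0$, the valuations $v+tu'$ lie in the product, and every valuation of the product is at least as permissive as one of them.

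In $\B=v(\A)$, declare soft only the constraints whose slope satisfies $a\cdot u'>0$.
Then $\B^t\sqsubseteq(v+tu')(\A)\sqsubseteq\B^{\kappa t}$.
So universality holds if and only if $\B^\eps$ reaches $G$ for all $\eps>0$, that is, for $\eps=\eps_0$.
Hardness is as before.
\end{proof}

\subsection{Trace preservation}

Here all traces must survive one common shrinking, and each may be produced by many paths.
We use \emph{cost monadic logic}.
It extends monadic second-order logic on finite words by atoms $|Z|\le N$, for a single integer variable~$N$, which may occur only positively.

\begin{theorem}[Colcombet~\cite{Col13}]\label{t:cost}
Given a sentence of cost monadic logic, it is decidable whether some value of $N$ makes it true on all finite words.
\end{theorem}

\begin{theorem}\label{t:traces}
For PTAs over a pointed set, robustness is decidable for trace preservation.
\end{theorem}
\begin{proof}
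Let $\B=v(\A)$ and $T=\Traces(\B)$.
We first check that $T=\Traces(v_0(\A))$.
By Lemma~\ref{l:compare} and monotonicity, it remains to decide two conditions:
\begin{enumerate}
\item $\Traces(\B^\eps)\subseteq T$ for some $\eps>0$;
\item $T\subseteq\Traces(\B^{-\eps})$ for some $\eps>0$.
\end{enumerate}
For (1), take the product of $\B$ with a complete deterministic automaton for~$T$, and apply Theorem~\ref{t:cutoff}(1) to its rejecting states.

By Lemma~\ref{l:minus}, (2) holds if and only if there is an $N$ such that every word of $T$ is the trace of a path of $\Gap^-$ of width at most~$N$.
Each letter of a trace accounts for a bounded number of transitions.
Hence a path with a given trace is described by a fixed tuple of sets of positions.
A set of its links is described by another fixed tuple $Z_1,\dots,Z_h$, and has size $\sum_i|Z_i|$.
Being a path, being an antichain, and belonging to $T$ are monadic second-order properties.
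Consider the sentence:
\begin{quote}
if the word belongs to $T$, then it is the trace of a path from the initial state in which every antichain $Z_1,\dots,Z_h$ satisfies $\bigwedge_i|Z_i|\le N$.
\end{quote}
Its cardinality atoms occur positively, and some $N$ makes it true on all words exactly when (2) holds.
Theorem~\ref{t:cost} concludes.
\end{proof}

\section{Two-sided synthesis for pointed slopes}\label{s:synthesis}

\subsection{Piecewise monotone sets}

Consider the cone
\[\Cone=\{su+e\mid s\ge0,\ \|e\|_\infty\le s/(4\kappa)\}.\]
Adding a vector of $\Cone$ to a valuation relaxes every constraint, since $a\cdot(su+e)\ge s-s/4$ for $a\in S$.

Removing finitely many rational hyperplanes from the interior of $D$ leaves finitely many open convex \emph{cells}.
A set $W$ is \emph{piecewise monotone} for these hyperplanes if, for all $v,v'$ in a common cell, $v\in W$ and $v'-v\in\Cone$ imply $v'\in W$.
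The usual grid search for monotone sets extends to such sets.

\begin{lemma}\label{l:grid}
Suppose that $W$ is piecewise monotone for given hyperplanes, and that membership of rational valuations in $W$ is decidable.
Then two-sided synthesis for $W$ is computable.
\end{lemma}
\begin{proof}
Tile $D$ by rational cubes of radius $\eta$, and put $s=4\kappa\eta$.
Call a cube with centre $g$ \emph{clear} if the cube and the points $g\pm su$ lie in one cell.
For $v$ in the cube, both $v-(g-su)$ and $(g+su)-v$ belong to~$\Cone$.
So a clear cube may be put in $\In$ if $g-su\in W$, and in $\Out$ if $g+su\notin W$.

Cubes that are not clear lie within distance $O(\eta)$ of a hyperplane or of the boundary of~$D$.
Their total volume is $O(\eta)$.

Now take two unclassified clear cubes of the same cell, with centres $g$ and~$g'$.
Suppose that they contain $v$ and $v+tu$ respectively, with $t\ge4s$.
Then
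\[(g'-su)-(g+su)=(t-2s)u+e,\qquad\|e\|_\infty\le2\eta\le(t-2s)/(4\kappa).\]
This vector lies in~$\Cone$, which contradicts $g+su\in W$ and $g'-su\notin W$.
So each line of direction $u$ meets the unclassified clear cubes of a cell in a set of diameter $O(\eta)$.
By Fubini's theorem, their volume is also $O(\eta)$.

It suffices to halve $\eta$ until the unclassified cubes have volume at most~$\delta$.
\end{proof}

\subsection{Deadlocks}

Relaxing constraints can make a deadlock reachable, and can also remove one.
The second effect, however, involves only the last state of a run.

\begin{lemma}\label{l:dead}
Let $W$ be the set of valuations for which some run avoids $G$ and ends in a deadlock.
One can compute hyperplanes for which $W$ is piecewise monotone.
\end{lemma}
\begin{proof}
An edge can be taken from a state if, after some delay, the source invariant and the guard hold, and the target invariant holds after the resets.
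Eliminating the delay gives a conjunction of constraints $\xi-\xi'\prec b\cdot p+d$.
Here $\xi,\xi'$ are clocks or~$0$, and $b$ is a sum of at most two elements of~$S$.
A deadlock violates one of these constraints for each outgoing edge.

Fix a sequence of edges avoiding~$G$, and one constraint to violate for each edge leaving its last location.
The set $W$ is the union, over these choices, of the valuations for which a corresponding run exists.
Clock values are differences of firing dates.
So this run is described by a system of difference constraints $t_i-t_j\prec a\cdot p+d$.
Those that come from the run have $a\in S\cup\{0\}$, and those that come from the deadlock have $a=-b$.

Such a system is solvable if and only if each simple cycle of its constraint graph has non-negative weight, and positive weight if it contains a strict constraint.
We thus obtain inequalities $a\cdot p+d\ge0$ or $a\cdot p+d>0$, with $d\in\setZ$.
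In each, $a$ is a sum of some number $t$ of elements of~$S$, minus a sum of at most $h$ elements of~$S$, where $h$ is twice the number of edges of~$\A$.

Let $t_0=2h\kappa\|u\|_\infty$.
If $t\ge t_0$, then $a\cdot u\ge t/2$ and $\|a\|_1\le2t\kappa$.
Hence $a\cdot(su+e)\ge0$ on~$\Cone$, and adding a vector of $\Cone$ preserves the inequality.

If $t<t_0$, then $a$ belongs to a computable finite set, independent of the choices made.
For the non-zero vectors of this set, take all hyperplanes $a\cdot p+d=0$ with $d\in\setZ$ that meet~$D$.
There are finitely many, and every inequality with $t<t_0$ has a constant truth value on each cell.
\end{proof}

\subsection{The algorithms}

\begin{theorem}\label{t:synthesis}
For PTAs over a pointed set, two-sided synthesis is computable for $\EF$, $\AF$ and~$\TP$.
For $\EF$, one can also ensure that every integer valuation of $D$ is interior to $\In$, interior to $\Out$, or on the boundary of~$\EF$.
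\end{theorem}
\begin{proof}
Two-sided synthesis passes to complements, by exchanging $\In$ and $\Out$.
It passes to intersections, by taking $\In_1\cap\In_2$ and $\Out_1\cup\Out_2$, each computed with precision $\delta/2$.

The following sets of valuations are closed under adding~$\Cone$:
\begin{itemize}
\item $\EF$;
\item the valuations with an infinite run avoiding~$G$;
\item the valuations having all traces of $v_0(\A)$;
\item the valuations having a trace that $v_0(\A)$ lacks.
\end{itemize}
These four sets and that of Lemma~\ref{l:dead} are piecewise monotone and decidable at rational valuations.
So Lemma~\ref{l:grid} applies to them, and $\AF$ and $\TP$ are Boolean combinations of them.

For the last claim, take each integer $v\in D$, and let $\B=v(\A)$ have cutoff~$\eps_0$.
Add the cube of centre $v$ and radius $\eps_0/\kappa$ to $\In$ if $\B^{-\eps_0}$ reaches~$G$, and to $\Out$ if $\B^{\eps_0}$ does not.
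This is sound by Lemma~\ref{l:compare}.
In the remaining case, Theorem~\ref{t:cutoff} and Lemma~\ref{l:compare} give $v+\eps u\in\EF$ and $v-\eps u\notin\EF$ for all $\eps>0$.
So $v$ is on the boundary.
\end{proof}

\section{Slopes that are not pointed}\label{s:negative}

In this section, $b_1+\dots+b_r=0$ with all $b_j\in S$, and $D$ is any bounded box with non-empty interior.
We reduce from the halting problem for deterministic two-counter machines~\cite{Min67}.
Their counters start at~$0$ and are decremented only after a non-zero test.

\begin{proposition}\label{p:negative}
From a two-counter machine, one can compute a five-clock PTA over $S$ and sets of locations $G,G'$ with the following properties, where $\EF$ refers to $G$ and $\AF$ to~$G'$.
\begin{enumerate}
\item If the machine does not halt, then $\EF=\emptyset$.
\item If it halts, then $\EF$ contains all of $D$ outside finitely many hyperplanes.
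\item $\AF\cap D=\EF\cap D$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose an integer $c\ge1$ such that $c+b_j\cdot p\ge0$ on $D$ for all~$j$, and put $\tau=b_1\cdot p$.
The clocks are $z,x_1,x_2,y,t$.
Three locations, \emph{halt}, \emph{overflow} and \emph{quit}, have no invariant and no outgoing edge.
Every other location has:
\begin{itemize}
\item the invariant $z\le1\wedge x_1\le1\wedge x_2\le1\wedge y\le rc$;
\item for each of $z,x_1,x_2$, a self-loop that resets this clock when it equals~$1$;
\item an unguarded edge to \emph{quit}.
\end{itemize}
All edges other than these self-loops reset~$y$.
The offset $o_i=(z-x_i)\bmod1$ is unaffected by delays and by these self-loops.
It will equal $\tau$ times the value of counter~$i$, modulo~$1$.

\emph{Updates.}
To increment counter~$i$, take an edge guarded by $x_i=0$ that resets~$t$.
Then take $r$ edges in sequence, the $j$-th guarded by $y\le c+b_j\cdot p$, and the last also by $t=rc$.
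The $r$ bounds add up to $rc$, so each must be met with equality.
The first of these $r$ edges resets~$x_i$, which adds $\tau$ to $o_i$ modulo~$1$.
To decrement, use the order $b_2,\dots,b_r,b_1$ and reset $x_i$ on the $(r-1)$-th edge.
This adds $(r-1)c-\tau$, which is $-\tau$ modulo~$1$.
Both gadgets can be completed for every valuation in~$D$.

\emph{Tests.}
An edge guarded by $z=0\wedge x_i=0$ can be taken if and only if $o_i=0$.
An edge guarded by $z=0\wedge0<x_i<1$ can be taken if and only if $o_i\ne0$.
In each case, waiting at most one time unit suffices.
We use these edges for the zero tests of the machine.
We also test $o_i$ after each increment, and go to \emph{overflow} if it is~$0$.

Consequently, while counter $i$ holds the value $N$ and no overflow has occurred, none of $\tau,2\tau,\dots,N\tau$ is an integer.
So $o_i=0$ exactly when $N=0$, and every run follows the computation of the machine.
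With $G=\{\mathit{halt}\}$, this proves~(1).

If the machine halts with counters at most~$N$, overflow requires $j\tau\in\setZ$ for some $1\le j\le N$.
Since $b_1\ne0$ and $D$ is bounded, this happens in $D$ only on finitely many hyperplanes.
This proves~(2).

Let $G'=\{\mathit{halt},\mathit{quit}\}$.
The invariant on $y$ allows only finitely many consecutive self-loops.
So a maximal run avoiding $G'$ either ends in \emph{overflow} or simulates infinitely many instructions.
For a valuation in~$D$, such a run exists exactly when the simulation does not reach \emph{halt}.
This proves~(3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Part (1) is Theorems~\ref{t:robust}, \ref{t:traces} and~\ref{t:synthesis}.

For part (2), take the PTA of Proposition~\ref{p:negative}.
The centre of $D$ is robustly safe if and only if the machine does not halt.
Next, suppose that two-sided synthesis returns $\In$ and $\Out$ for $\EF$ or for~$\AF$, with $\delta$ smaller than the volume of~$D$.
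If the machine does not halt, $\In\cap D$ has no rational point.
If it halts, the rational points of $\Out\cap D$ lie on finitely many hyperplanes, so $\In\cap D$ has positive volume.
The output would therefore decide halting.
\end{proof}

The same argument shows that no algorithm can always classify even one non-empty open box inside~$D$.

\section{Conclusion}\label{s:conclusion}

\subsection{Summary}

One linear condition on the slopes determines whether reachability and unavoidability can be approximated from both sides, and whether robust safety is decidable.
When the slopes are pointed, the inner approximations of~\cite{ALR26} have outer counterparts for all three of its problems.
Otherwise, the constraints can enforce an exact parametric delay, and no algorithm can guarantee any classified volume for reachability or unavoidability.

\subsection{Future work}

Our algorithms use grids and a conservative cutoff, and we have not implemented them.
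A symbolic version could combine the iteration $E^\sharp$ with the integer hulls of~\cite{ALR26}.
We have not determined the complexity of robust trace preservation, and we make no claim about robust unavoidability in the presence of deadlocks.
Finally, the dichotomy allows arbitrarily many clocks and non-strict constraints.
For slopes that are not pointed, it says nothing about automata with fewer than five clocks or with strict constraints only.

\end{document}
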